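# SHARP ASYMPTOTICS FOR THE ERROR PROBABILITY OF STUBBORN LEARNING MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Reward-Reward automaton reinforces whichever action it has just tried, by a step $h$ after a reward and by a smaller step $\sigma h$ after a penalty. Christensen and Oommen showed that, with two actions and $\sigma$ bounded away from 1, its probability of settling on the wrong action tends to zero with $h$. We find the asymptotic behaviour of this probability. Take any finite number of actions with distinct penalty probabilities below 1, a fixed $\sigma\in[0,1)$, and any starting vector with positive entries. We prove that the error probability is asymptotic to $Kh^{-\nu}(\log(1/h))^k e^{-W/h}$, where $W$ is the value of an explicit variational problem. On an open set of starting vectors of full measure, $\nu=k=0$, the constant $K$ is given by an integral, and there is an expansion to every order. For two actions we obtain an expansion to every order which is uniform in the starting point and in $\sigma$. The case $\sigma=0$ is the classical Linear Reward-Inaction scheme.

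## I. INTRODUCTION

Linear learning rules with absorbing barriers originated in mathematical psychology and became basic examples in the theory of learning automata [15, 17]. With a constant step, such a rule eventually commits itself to one action, and it may choose wrongly. The probability of this error satisfies a functional equation which is rarely solvable in closed form.

Christensen and Oommen [4] studied the stubborn, or Linear Reward-Reward ($L_{RR}$), rule. It has parameters $a$ and $b$, and its reward step is $h=1-a$. Their main result, Theorem V of [4], concerns two actions. It says that the error probability tends to zero, uniformly when the initial probability of the best action is bounded below, if $a\to1$ and $b>\delta(1-a)$. They gave no rate, and left the case of more actions open.

The classical quantitative method is due to Norman [16]. It was extended to absolutely expedient schemes by Lakshmivarahan and Thathachar [10]; see also [15]. It compares the error probability with exponentials of linear functions. This proves exponential decay, but the upper and lower exponents differ in general. For the two-action Linear Reward-Inaction ($L_{RI}$) scheme, Lamberton, Pagès and Tarrès [11] gave an exponentially small lower bound and an upper bound of order $h$, and left the optimality of their bounds open. González Casanova, Kurt and Pérez [8] found a semi-explicit fixation formula for a related two-type population model.

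In this paper we obtain the error probability up to a factor $1+o(1)$, for any number of actions and every positive starting vector. For this result the environment is fixed and satisfies (1) below, and the ratio $b/(1-a)$ is held constant. For two actions the ratio may vary arbitrarily. We know of no earlier determination of even the exact exponent in general environments, for either $L_{RR}$ or $L_{RI}$.

The rest of this section fixes notation and states the results that we import. Section II contains the theorems, ending with the main one, and Section III gives a numerical illustration.

### I.1 Fundamentals

The actions are $\alpha_1,\dots,\alpha_R$, with $R\ge2$. At time $n$ an action is drawn from a probability vector $\mathbf P(n)$, and $\mathbf P(0)=p$. The environment penalizes $\alpha_i$ with probability $c_i$, independently of the past, and rewards it otherwise. We assume throughout that

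$$0\le c_1<c_2<\dots<c_R<1. \tag{1}$$

Under the rule studied here, suboptimal actions with equal penalty probabilities can be merged into one action, so excluding such ties loses nothing. We write $\mathcal S$ for the simplex, $\mathcal S^\circ$ for its interior, and $e_i$ for its vertices.

### I.2 Learning Criteria

The **error probability** $g(p)$ is the probability that $\mathbf P(n)$ does not tend to $e_1$. The mechanism is **ε-optimal** if $g(p)$ can be made arbitrarily small by a choice of parameters. We also write $g^*(p)$ for the probability that $\mathbf P(n)$ tends to some $e_j$ with $j\ge3$.

### I.3 Note on Hamilton-Jacobi Equations and Laplace Integrals

Let $O\subset\mathbb R^d$ be open. Let $H(x,\theta)$ be smooth on $O\times\mathbb R^d$, with $H_{\theta\theta}$ positive definite and with superlinear growth in $\theta$, locally uniformly in $x$. Put $L(x,v)=\max_\theta(\theta\cdot v-H(x,\theta))$. A **characteristic** is a solution of
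$$\dot x=H_\theta,\qquad \dot\theta=-H_x .$$

We call a locally Lipschitz function $U$ a **solution for $H$** if, for smooth $\Phi$, we have $H(x,\nabla\Phi(x))\ge0$ at local maxima of $U-\Phi$, and $H(x,\nabla\Phi(x))\le0$ at local minima. Equivalently, $u=-U$ is a viscosity solution of $H(x,-\nabla u)=0$. Let $\mathcal G$ be the closure in $O\times\mathbb R^d$ of the graph of $\nabla U$. The following local facts are standard [3, Chapters 5 and 6], [18].

**(A)** $U$ is locally semiconvex. In particular, $\mathcal G$ has just one point above each point of differentiability.

**(B)** Every Lipschitz curve in $O$ satisfies $U(\gamma(t))-U(\gamma(0))\le\int_0^tL(\gamma,\dot\gamma)$. The curve is called **calibrated** if equality holds.

**(C)** A characteristic starting in $\mathcal G$ has $H=0$. For as long as it exists, $x(\cdot)$ is calibrated, and for $t>0$ the gradient $\nabla U(x(t))$ exists and equals $\theta(t)$. Conversely, a characteristic whose projection is calibrated on some interval $[0,\tau]$, $\tau>0$, starts in $\mathcal G$.

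We also use the stable manifold theorem [5, Chapter 13] and the asymptotics of Laplace integrals with analytic phase [1, Chapter 7], [12, Theorem 2.10].

**(D)** Through a hyperbolic equilibrium of an analytic vector field there passes an analytic manifold, tangent to the stable subspace, which contains every forward orbit that stays sufficiently close to the equilibrium.

**(E)** Let $S$ and $\omega>0$ be continuous on a closed ball $Y\subset\mathbb R^d$. Suppose that all maximizers of $S$ are interior, and that $S$ is analytic and $\omega$ is smooth near them. Then, as $h\to0$,
$$\int_Y\omega\, e^{S/h}\,dy\sim Ch^{\lambda}(\log(1/h))^k e^{\max S/h}$$
for some $C>0$, a rational $\lambda\in(0,d/2]$ and an integer $0\le k<d$.

## II. THE ERROR PROBABILITY OF THE LINEAR REWARD-REWARD MECHANISM

### II.1 The Mechanism with R Actions

Let $0<a<1$ and $0<b\le1-a$. Put $h=1-a$ and $\sigma=1-b/h\in[0,1)$. When $\alpha_i$ is chosen, the update is

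$$\mathbf P(n+1)=\mathbf P(n)+h\xi\,(e_i-\mathbf P(n)),\qquad \xi=\begin{cases}1&\text{after a reward,}\\ \sigma&\text{after a penalty.}\end{cases} \tag{2}$$

For $R=2$ this is the rule of [4], and the hypothesis made there reads $\sigma<1-\delta$.

Let $T$ be the transition operator. A function $\psi$ is superharmonic if $T\psi\le\psi$, and subharmonic if $T\psi\ge\psi$. Let $E_i$ denote expectation over $\xi$ when $\alpha_i$ is chosen, and put
$$m_i=E_i\xi=1-(1-\sigma)c_i,\qquad \varphi_i(t)=E_ie^{t\xi}-1 .$$
Then $1\ge m_1>\dots>m_R>0$. Each $\varphi_i$ is increasing and strictly convex, and $\varphi_i(t)\ge\max(m_it,-1)$. For $j\ge2$, let $g_j(x)=g(xe_1+(1-x)e_j)$ be the error probability when only $\alpha_1$ and $\alpha_j$ are present.

### II.2 Theoretical Properties of the Error Probability

**Theorem I**

The vector $\mathbf P(n)$ converges almost surely to a vertex. The value $g(p)$ does not decrease when probability is moved from $\alpha_1$ to another action, or from another action to $\alpha_2$. Moreover,
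$$\max\{g_2(1-p_2),\,g_R(p_1)\}\le g(p)\le g_2(p_1). \tag{3}$$

**Proof :**

The sum $p_1+\dots+p_k$ has mean increment $h\sum_{i\le k<j}p_ip_j(m_i-m_j)\ge0$. Hence all these sums converge, and so does $\mathbf P(n)$. If the limit were not a vertex, every sufficiently late reward would move the vector by a distance bounded below. This is impossible, since rewards occur infinitely often.

Consider the two sets of pairs of labels
$$\{(i,j):\ i=j\text{ or }i=1\text{ or }j=2\},\qquad \{(i,j):\ i=1,\text{ or }i=R\text{ and }j\ne1\}.$$
Let $\mathcal R$ be either set. If $(I,J)$ and $(i,j)$ belong to $\mathcal R$, then $(I,j)\in\mathcal R$ when $I<J$, and $(i,J)\in\mathcal R$ when $I>J$.

Suppose that $p$ and $p'$ are the marginals of a law $\pi$ on $\mathcal R$. Draw the actions $(I,J)$ of two automata from $\pi$. Generate their responses from one uniform variable, so that their steps satisfy $\xi\ge\xi'$ if $I\le J$, and $\xi\le\xi'$ if $I\ge J$.

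Given these choices, draw a fresh pair $(i,j)$ from $\pi$ and a uniform $u\in[0,1]$. Replace $i$ by $I$ if $u<h\xi$, and replace $j$ by $J$ if $u<h\xi'$. The resulting pair lies in $\mathcal R$, and its marginals are the two updated vectors. The coupling can therefore be continued indefinitely.

In $\mathcal R$, $j=1$ implies $i=1$. Thus $p_1'(n)\le p_1(n)$ for all $n$, and $g(p)\le g(p')$. The first set gives the monotonicity, and hence the two bounds involving $g_2$. The second gives the bound involving $g_R$. •••

We next solve the two-action problem. Put $\Delta=m_1-m_2=b(c_2-c_1)/h$ and
$$M(x,w)=x\,\varphi_1(-(1-x)w)+(1-x)\,\varphi_2(xw).$$
For $0<x<1$ this is strictly convex in $w$, vanishes with negative slope at $w=0$, and tends to infinity as $w\to\infty$. Let $w_0(x)$ be its positive zero, and let
$$w_1(x)=w_0'(x)\,\frac{M_{ww}}{2M_w}(x,w_0(x)). \tag{4}$$

**Theorem II**

Fix $\bar c<1$ and an integer $n\ge1$. The functions $w_0,w_1$ extend smoothly to $[0,1]$. There are further smooth functions $w_k$, depending only on $\sigma,c_1,c_2$, such that, as $h\to0$,
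$$g_2(x)=\frac{e^{-A(x)}-e^{-A(1)}}{1-e^{-A(1)}}\,\bigl(1+O(h^n)\bigr),\qquad A(x)=\sum_{k=0}^nh^{k-1}\int_0^xw_k . \tag{5}$$
Also $w_0\ge\Delta/C$, and $|w_k|\le C\Delta$ for $0\le k\le n$. The constant $C$ and the error term are uniform in $x\in[0,1]$, $\sigma\in[0,1)$ and $0\le c_1<c_2\le\bar c$.

**Proof :**

To obtain uniformity as $\Delta\to0$ we use the variable $z=\Delta x$. For smooth $f$,
$$E_1f(\xi)=E_2f(\xi)+\Delta\int_0^1f'(\sigma+s(1-\sigma))\,ds .$$
Take this as the definition of $E_1$, and regard $(z,\Delta,\sigma,c_2)$ as independent variables near the compact set
$$\mathcal K=\{0\le\sigma\le1,\ \ 0\le c_2\le\bar c,\ \ 0\le z\le\Delta\le(1-\sigma)c_2\}.$$

Let $v$ be a smooth function of these variables, and put $\psi(x)=\exp(-h^{-1}\int_0^{\Delta x}v\,dz)$. Write $\chi(u)=(e^u-1)/u$ and
$$v_+=\int_0^1v(z+sh\xi(\Delta-z))\,ds,\qquad v_-=\int_0^1v(z-sh\xi z)\,ds .$$
Substitution in (2) gives
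$$\frac{T\psi}{\psi}-1=\Delta x(1-x)\Bigl\{E_2[\xi v_-\chi(\xi zv_-)]-E_1[\xi v_+\chi(\xi(z-\Delta)v_+)]\Bigr\}.$$
When $\Delta=0$ we have $v_+=v_-$ and $E_1=E_2$, so the braces vanish for every $z$. They therefore equal $\Delta F_h[v]$, where $F_h[v]$ is smooth in all the variables, including $h$.

At $h=0$ we have $F_0[v]=v\,\Gamma(v)$, where
$$\Delta\,\Gamma(v)=E_2[\xi\chi(\xi zv)]-E_1[\xi\chi(\xi(z-\Delta)v)].$$
At points of $\mathcal K$ with $\Delta>0$, we have $\Gamma(0)=-1$, and $\Gamma_v>0$ because $\chi'>0$. Also $\Gamma(v)>0$ for large $v$: the first expectation diverges if $z>0$, and the second tends to zero if $z=0$. At points of $\mathcal K$ with $\Delta=0$, we have $\Gamma(v)=-1+vE_2\xi^2/2$. So $\Gamma$ has a simple positive zero $v_0$, which is smooth near $\mathcal K$.

Insert $v=v_0+hv_1+\dots+h^nv_n$. For $1\le k\le n$, the coefficient of $h^k$ in $F_h[v]$ is $v_0\Gamma_v(v_0)v_k$ plus a smooth function determined by $v_0,\dots,v_{k-1}$. We can thus choose smooth $v_k$ successively so that $F_h[v]=O(h^{n+1})$ uniformly on $\mathcal K$.

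Set $w_k(x)=\Delta v_k(\Delta x)$. The stated bounds follow from compactness. The first two coefficients of $T\psi/\psi-1$ are $M(x,w_0)$ and $w_1M_w-\frac12w_0'M_{ww}$, so $w_0$ and $w_1$ agree with the earlier definitions.

The derivative of $F_h[\lambda v]$ in $\lambda$, at $h=0$ and $\lambda=1$, is $v_0^2\Gamma_v(v_0)$. This has a positive lower bound on $\mathcal K$. Hence, with $\lambda_\pm=1\pm C'h^{n+1}$, $C'$ large and $h$ small, $e^{-\lambda_+A}$ is subharmonic and $e^{-\lambda_-A}$ is superharmonic. Since the chain converges to 0 or 1, we obtain
$$Q(\lambda_+)\le g_2(x)\le Q(\lambda_-),\qquad Q(\lambda)=e^{-\lambda A(x)}\,\frac{1-e^{-\lambda(A(1)-A(x))}}{1-e^{-\lambda A(1)}} .$$
For $x<1$ we have $|\lambda\,\partial_\lambda\log Q|\le\lambda A(x)+1=O(1/h)$, which proves (5). For $x=1$ both sides of (5) vanish. •••

**Corollary II.1**

Fix an environment (1) and a vector $p$ with $0<p_1<1$. Let $a\to1$ with $0<b\le1-a$. Then $g(p)\to0$ if and only if $b/(1-a)^2\to\infty$. In that case the convergence is uniform on $\{p_1\ge z\}$ for every $z>0$.

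**Proof :**

By (3) it suffices to treat $g_2$ and $g_R$. In each case $A'$ lies between two positive multiples of $b/h^2$. The fraction in (5) lies between $e^{-A(x)}(1-A(x)/A(1))$ and $e^{-A(x)}$. •••

This contains Theorem V of [4]. From now on the environment and $\sigma$ are fixed, and $h\to0$.

**Definitions**

(i) Let $I_j(x)=\int_0^xw_0$, with $w_0$ computed for the pair $(c_1,c_j)$. This function is strictly increasing, and Theorem II gives $-h\log g_j(x)\to I_j(x)$ for $x<1$.

(ii) Put $d=R-1$. We use the coordinates $x=(p_j)_{j\ne2}$ on $\mathcal S$, so that $e_2$ is the origin. We write $|x|=1-p_2$, and $\|\cdot\|$ for the Euclidean norm. The chain in these coordinates is $x_n$.

(iii) For $\theta=(\theta_j)_{j\neq2}$, put
$$t_i=\theta\cdot(e_i-x),\qquad H(x,\theta)=\sum_{i=1}^Rp_i\,\varphi_i(t_i). \tag{6}$$
Thus $\sum p_it_i=0$ and $t_j=t_2+\theta_j$. For $x\in\mathcal S^\circ$ the vectors $e_i-x$ positively span $\mathbb R^d$, so $H$ satisfies the hypotheses of Section I.3 on $\mathcal S^\circ$. Since $H(x,0)=0$, we have $L\ge0$.

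(iv) For $x\in\mathcal S^\circ$, put
$$W(x)=\inf_\gamma\int_0^\infty L(\gamma,\dot\gamma)\,dt, \tag{7}$$
where $\gamma$ ranges over locally Lipschitz curves in $\mathcal S^\circ$ which start at $x$ and tend to $e_2$.

**Theorem III**

Let $R\ge3$. Then $h\log g\to U:=-W$ locally uniformly on $\mathcal S^\circ$. The function $U$ is a solution for $H$, and
$$I_2(p_1)\le -U\le\min\{I_2(1-p_2),\,I_R(p_1)\}. \tag{8}$$
Every characteristic starting in $\mathcal G$ exists over $\mathcal S^\circ$ for all $t\ge0$, and $x(t)\to0$. Finally, $U$ extends analytically to a neighbourhood of the origin, with $U(0)=0$.

**Proof :**

*Step 1: subsequential limits.* Put $U_h=h\log g$. By Theorem I, $g$ is nonincreasing in each coordinate $x_j$. A rewarded choice of $\alpha_2$ has probability $p_2(1-c_2)$, sends $x$ to $(1-h)x$, and increases $p_2$. Since $Tg=g$,
$$g(x)\ge[p_2(1-c_2)]^k\,g(x')\quad\text{whenever }(1-h)^kx\le x'\text{ coordinatewise}.$$
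On compact subsets of $\mathcal S^\circ$ this gives $|U_h(x)-U_h(x')|\le C(\|x-x'\|+h)$. The $U_h$ are also locally bounded, by (3). So every sequence $h\to0$ has a subsequence along which $U_h$ converges locally uniformly to a locally Lipschitz function $U$. We work with such a limit and identify it in Step 4. It satisfies (8), by (3).

Suppose that $U-\Phi$ has a local maximum at $x$, which we may assume strict. Choose points $x_h\to x$ at which $U_h-\Phi$ is within $h^2$ of its supremum on a small ball. Then $Tg=g$ gives
$$1\le e^h\bigl(e^{-\Phi/h}\,Te^{\Phi/h}\bigr)(x_h)\longrightarrow1+H(x,\nabla\Phi(x)).$$
Minima are treated in the same way, so $U$ is a solution for $H$.

The monotonicity in Theorem I gives $\theta_1\le\theta_j\le0$ on $\mathcal G$. Consequently, on $\mathcal G$,
$$t_1\le t_j\le t_2,\qquad t_1\le0\le t_2 . \tag{9}$$

*Step 2: bounds along a characteristic.* Consider a characteristic starting in $\mathcal G$. By (C) it remains in $\mathcal G$ while it exists. With $\beta=\sum p_i\varphi_i'(t_i)$, its equations are
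$$\dot p_i=p_i(\varphi_i'(t_i)-\beta),\qquad \dot\theta_j=\varphi_2(t_2)-\varphi_j(t_j)+\beta\theta_j . \tag{10}$$
For $j\ge3$, (9) gives
$$\varphi_2'(t_2)-\varphi_j'(t_j)\ge(c_j-c_2)(e^{t_2}-\sigma e^{\sigma t_2})\ge m_2-m_j .$$
Hence $q=\sum_{j\ge3}p_j/p_2$ satisfies $\dot q\le-(m_2-m_3)q$.

Let $s=\sum p_it_i^+=\sum p_it_i^-$. By (9), $p_2t_2\le s\le(1+q)p_2t_2$. Since $H=0$ and $\varphi_i(t)\ge-t^-$, we have $p_2\varphi_2(t_2)\le s$. As $\varphi_2(t_2)\ge(1-c_2)t_2^2/2$, it follows that
$$t_2\le 2(1+q)/(1-c_2).$$
Thus every $\log p_i$ has a bounded derivative. In finite time $x(t)$ stays in a compact subset of $\mathcal S^\circ$, and the part of $\mathcal G$ above that subset is compact. So the characteristic exists for all $t\ge0$.

Put $\eta=\min(m_2/2,\,m_2-m_3)$, and suppose that $t_1\le-2/m_2$. Consider the identity
$$0=\sum_i p_i\bigl(\varphi_i(t_i)-m_2t_i\bigr).$$
The term $i=1$ is at least $p_1m_2|t_1|/2$, and the term $i=2$ is nonnegative. Each term with $i\ge3$ is at least $-p_i(m_2-m_i)t_i$. So the terms with $t_i<0$ total at least $\eta s$, and the others total at least $-qp_2t_2\ge-qs$. Since $s>0$, we get $q\ge\eta$.

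Therefore, once $q<\eta$, we have $t_1>-2/m_2$, and $\theta$ is bounded by a constant independent of the characteristic.

*Step 3: convergence of the characteristic.* By calibration, $U(x(t))$ is nondecreasing. Since $q\to0$, (8) shows that $I_2(p_1(t))$ converges. Hence $p_1(t)$ has a limit $\bar p$. Moreover $I_2(\bar p)\le-U(x(0))<I_2(1)$, so $\bar p<1$.

Suppose that $\bar p>0$. Since $H=0$, every limit point of $-\theta_1(t)$ is a zero of $M(\bar p,\cdot)$. There are only two zeros, so $-\theta_1(t)$ converges to one of them. Both are simple, so $\dot p_1$ tends to a nonzero limit, namely $-M_w$. This is impossible. Hence $x(t)\to0$.

Now (10) reads
$$\dot\theta_j=f_j(\theta_j)+O(|x|),\qquad f_j(u)=m_2u-\varphi_j(u). \tag{11}$$
Each $f_j$ is strictly concave. Any level at which $f_j\ne0$ can eventually be crossed in only one direction. So the bounded function $\theta_j\le0$ converges, and its limit is a zero of $f_j$.

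For $j\ge3$ we have $f_j'(0)>0$, and the only nonpositive zero is $\theta_j^*=0$. The zeros of $f_1$ are $0$ and a number $\theta_1^*<0$. If $\theta_1\to0$, then $\dot p_1/p_1\to m_1-m_2>0$, which contradicts $p_1\to0$. Therefore $\theta(t)\to\theta^*$. Note that $\mu_j:=f_j'(\theta_j^*)>0$ for every $j\neq2$.

*Step 4: identification of the limit.* By (8), $U(x)\to0$ as $x\to0$. Then (B) gives $-U\le W$. Above every $x$ there is a point of $\mathcal G$, and its characteristic gives equality. So $U=-W$ for every subsequence, and the whole family $U_h$ converges.

*Step 5: analyticity at the origin.* The function $H$ is analytic on $\mathbb R^{2d}$. The linearization of (10) at $(0,\theta^*)$ is block triangular, with diagonal entries $-\mu_j$ for $x$ and $\mu_j$ for $\theta$. This equilibrium is therefore hyperbolic, and the manifold in (D) is an analytic graph $\theta=\Theta(x)$.

Take a characteristic starting in $\mathcal G$ with $|x(0)|$ small. By (8), $p_1(t)\le|x(0)|$, and also $q(t)\le q(0)<\eta$. Thus the error in (11) is $O(|x(0)|)$ for all time.

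Fix a small $\delta>0$. If $|x(0)|$ is small enough, $\dot\theta_j$ points outwards at both ends of $[\theta_j^*-\delta,\theta_j^*+\delta]$. Since $\theta_j\to\theta_j^*$, it must always have been inside this interval. By (D), the characteristic lies on the graph of $\Theta$.

Hence $\nabla U=\Theta$ in the part of $\mathcal S^\circ$ near the origin. By analyticity $\Theta$ is a gradient on a whole ball about the origin, and this gives the extension. •••

Let $N=\{x\in\mathcal S:|x|<r\}$, with $r$ so small that the extension is analytic near the closure of $N$. Let $\Omega$ be the open set of points of $\mathcal S^\circ$ near which $W$ is analytic.

**Theorem IV**

Let $R\ge3$. The set $\mathcal S^\circ\setminus\Omega$ has Lebesgue measure zero. Every characteristic starting in $\mathcal G$ has $x(t)\in\Omega$ for all $t>0$.

**Proof :**

For $u\in N\cap\mathcal S^\circ$, let $Z_\tau(u)$ be the point reached by following the characteristic through $(u,\Theta(u))$ backwards for time $\tau$. Where defined, $Z_\tau$ is an analytic immersion. Let $X_\tau$ be its $x$-component.

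We first prove a criterion. Suppose that $U$ is differentiable at $x$, that $(x,\nabla U(x))=Z_\tau(u)$, and that $DX_\tau(u)$ is invertible. Then $x\in\Omega$. Indeed, by (A), the points of $\mathcal G$ above points near $x$ are close to $Z_\tau(u)$. After time $\tau$ they reach the graph of $\Theta$ near $u$. They therefore lie on the analytic graph $Z_\tau\circ X_\tau^{-1}$, and $U$ is analytic near $x$.

By Theorem III, a point of differentiability outside $\Omega$ is thus a critical value of $X_\tau$ for some integer $\tau$. The theorems of Rademacher and Sard give the first assertion.

Suppose the second assertion fails. Since $x(t)\in N$ for large $t$, there is a last time $t_0>0$ with $x(t_0)\notin\Omega$. Choose $\tau>t_0$ with $u=x(\tau)\in N$. For $t_0<t\le\tau$, the flow carries the graph of $\nabla U$ near $x(t)$ into the graph of $\Theta$. So the range of $DZ_{\tau-t}(u)$ is the graph of the matrix $D^2U(x(t))$.

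These matrices are bounded below by (A). They are also bounded above, because (B) gives
$$U(x(t)+v)\le U(x(0))+\int_0^tL\bigl(x(s)+sv/t,\ \dot x(s)+v/t\bigr)\,ds$$
for small $v$. Equality holds at $v=0$, and the Hessian in $v$ of the right side is bounded for $t_0\le t\le\tau$.

Letting $t\downarrow t_0$, we see that the range of $DZ_{\tau-t_0}(u)$ is also the graph of a matrix. Hence $DX_{\tau-t_0}(u)$ is invertible. By (C), $U$ is differentiable at $x(t_0)$, so the criterion gives $x(t_0)\in\Omega$. This is a contradiction. •••

We can now obtain the full expansion on $\Omega$.

**Theorem V**

Let $R\ge3$. There are smooth functions $U_1,U_2,\dots$ on $\Omega$ such that, for each $n\ge1$ and uniformly on each compact set $E\subset\Omega$,
$$g=\exp\bigl(-W/h+U_1+hU_2+\dots+h^{n-1}U_n+O(h^n)\bigr). \tag{12}$$
In particular $g=Ke^{-W/h}(1+O(h))$, where
$$\log K(x)=U_1(x)=-\frac12\int_0^\infty\operatorname{tr}\bigl[H_{\theta\theta}(x(t),\theta(t))\,D^2W(x(t))\bigr]\,dt . \tag{13}$$
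The integral is along the characteristic from $(x,-\nabla W(x))$. Moreover, $g^*\le e^{-c/h}g$ on $E$ for some $c=c(E)>0$ and all small $h$.

**Proof :**

*Step 1: an approximate solution.* Put $\Omega'=\Omega\cup N$, which is relatively open in $\mathcal S$, and let $V(x)=H_\theta(x,\nabla U(x))$. By (10), $V_j=x_j(-\mu_j+O(|x|))$ on $N$. After reducing $r$, Theorems III and IV show that the flow of $V$ maps $\Omega'$ into itself and attracts it to the origin.

The origin is a hyperbolic sink. So the flow and all its derivatives in the initial point decay exponentially, locally uniformly. For smooth $f$ on $\Omega'$ with $f(0)=0$, the function
$$Jf(x)=\int_0^\infty f(x(t))\,dt$$
is therefore smooth, vanishes at the origin, and satisfies $V\cdot\nabla Jf=-f$. Let $\ell=J|x|$.

For smooth $\Phi$, put
$$\mathcal E[\Phi]=e^{-\Phi/h}Te^{\Phi/h}-1=\sum_ip_iE_i\Bigl[\exp\Bigl(\xi\int_0^1\nabla\Phi(x+sh\xi(e_i-x))\cdot(e_i-x)\,ds\Bigr)-1\Bigr].$$
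This is smooth in $(x,h)$ and vanishes at $x=0$.

Take $\Phi=U+hU_1+\dots+h^nU_n$. The constant term of $\mathcal E[\Phi]$ is $H(x,\nabla U)=0$. For $1\le k\le n$, the coefficient of $h^k$ is $V\cdot\nabla U_k+r_k$, where $r_k$ is determined by $U,U_1,\dots,U_{k-1}$ and $r_k(0)=0$. In particular $r_1=\frac12\operatorname{tr}(H_{\theta\theta}D^2U)$. Choose $U_k=Jr_k$.

For any fixed smooth $\rho$ and $|\lambda|\le1$, Taylor's formula now gives, uniformly on compact subsets of $\Omega'$,
$$\mathcal E[\Phi+\lambda\rho]=\lambda V\cdot\nabla\rho+O\bigl((h^{n+1}+h|\lambda|+\lambda^2)\,|x|\bigr). \tag{14}$$
The factor $|x|$ is present because the left side vanishes at $x=0$ for all $h$ and $\lambda$. Hence, on a given compact set, for $C$ large and $h$ small, the functions
$$\psi_\pm=\exp(\Phi/h\pm Ch^n\ell)$$
satisfy $T\psi_+\le\psi_+$, $T\psi_-\ge\psi_-$ and $\psi_\pm(0)=1$.

*Step 2: a rough bound up to the boundary.* We claim that, uniformly on compact subsets of $\Omega'$,
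$$g\le e^{(U+o(1))/h}. \tag{15}$$
By Theorem III, only $N$ needs attention. Fix $\delta>0$. If $x_1\ge R\delta$, move probability $\delta$ from $\alpha_1$ to each $\alpha_j$ with $j\ge3$. This does not decrease $g$, and the new point lies in a fixed compact subset of $\mathcal S^\circ$. Thus $h\log g(x)\le U(x)+O(\delta)+o(1)$. If $x_1<R\delta$, then $h\log g(x)\le0\le U(x)+I_R(R\delta)$, by (8) and continuity. Since $\delta$ is arbitrary, (15) follows.

*Step 3: a barrier.* The union $E^+$ of the origin and the forward orbit of $E$ is compact in $\Omega'$. Working in $\Omega'$, choose a compact neighbourhood $D$ of $E^+$ and a compact neighbourhood $D'$ of $D$. For small $h$, one step from $D$ lands in $D'$.

Take a smooth $f\ge0$ which vanishes exactly on $E^+$. Then $Jf\ge0$ also vanishes exactly on $E^+$. Put $\rho_0=1+\max_E\ell$ and $\rho=\ell+C_1Jf$. For $C_1$ large,
$$\rho\le\rho_0-1\text{ on }E,\qquad \rho\ge\rho_0+1\text{ on }D'\setminus D,\qquad V\cdot\nabla\rho\le-|x| .$$
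By (14), for a small fixed $\lambda>0$ and all small $h$, the function
$$B=\exp\bigl((\Phi+\lambda(\rho-\rho_0))/h\bigr)$$
is superharmonic on $D$. By (15), it exceeds both $g$ and $\psi_-$ on $D'\setminus D$ for small $h$.

Let $\tau$ be the exit time of the chain from $D$. If $\tau=\infty$, the chain tends to the only vertex in $D$, which is $e_2$. Hence
$$g(x)=\Pr(\tau=\infty)+\mathbb E[g(x_\tau);\tau<\infty],\qquad g^*(x)=\mathbb E[g^*(x_\tau);\tau<\infty].$$
Optional stopping for $\psi_+$, $\psi_-$ and $B$ now gives, on $D$,
$$\psi_--B\le g\le\psi_++B,\qquad g^*\le B .$$
On $E$ we have $B\le e^{(\Phi-\lambda)/h}$, and all the assertions follow. •••

A prescribed starting vector, such as the uniform one, might lie outside $\Omega$. The main theorem covers every positive starting vector. The idea is to run the chain for a short time, after which, by Theorem IV, the paths that matter have entered $\Omega$.

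**Theorem VI**

Fix $R\ge2$, an environment (1), a value $\sigma\in[0,1)$ and a vector $p\in\mathcal S^\circ$. Let $W$ be given by (7) if $R\ge3$, and let $W=I_2$ if $R=2$. Then $W(p)>0$. There are a constant $K>0$, a rational $\nu\in[0,(R-1)/2)$ and an integer $0\le k\le R-2$ such that, as $h\to0$,
$$g(p)\sim K\,h^{-\nu}\,(\log(1/h))^k\,e^{-W(p)/h}. \tag{16}$$
Moreover, $g^*(p)/g(p)=O(e^{-c/h})$ for some $c>0$. Thus, given an error, the second best action is selected with probability tending to one.

If $R=2$, then $\nu=k=0$ and $K=\exp(-\int_0^{p_1}w_1)$. If $R\ge3$ and $p$ lies in the open set $\Omega$ of full measure, then $\nu=k=0$ and $K$ is given by (13).

**Proof :**

The cases $R=2$ and $p\in\Omega$ follow from Theorems II and V. Let $R\ge3$, and let $x_0\in\mathcal S^\circ$ be arbitrary. Positivity of $W$ follows from (8).

*Step 1: a superposition of exponentials.* Choose a small closed ball $\mathcal B\subset\mathcal S^\circ$ centred at $x_0$. By (A), there is $\kappa$ such that $\tilde U=U+\kappa\|x\|^2/2$ is strongly convex on a slightly larger ball. Let $Y$ be a closed ball whose interior contains all subgradients of $\tilde U$ at points of $\mathcal B$. For $y\in Y$, put
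$$\Phi_y(x)=y\cdot x-\kappa\|x\|^2/2,\qquad U^*(y)=\max_{\mathcal B}(\Phi_y-U).$$
The maximum is attained at a unique point $\zeta(y)$, which depends continuously on $y$. If $y$ is a subgradient of $\tilde U$ at $x$, then $\zeta(y)=x$. Hence $U=\max_{y\in Y}(\Phi_y-U^*(y))$ on $\mathcal B$.

For a positive continuous function $\omega$ on $Y$, define
$$G(x)=h^{-d/2}\int_Y\omega(y)\,e^{(\Phi_y(x)-U^*(y))/h}\,dy .$$
Both $G$ and $g$ equal $e^{(U+o(1))/h}$, uniformly on $\mathcal B$.

*Step 2: short-time evolution.* Let $\hat H=\log(1+H)$. For a small fixed $\tau>0$, the method of characteristics gives an analytic solution $\Psi(s,x,y)$, near $[0,2\tau]\times\mathcal B\times Y$, of
$$\Psi_s=\hat H(x,\nabla_x\Psi),\qquad\Psi(0,x,y)=\Phi_y(x).$$
It also gives a smooth solution $\Psi_1$, vanishing at $s=0$, of the linear equation
$$\partial_s\Psi_1+\tfrac12\Psi_{ss}=\frac{H_\theta\cdot\nabla_x\Psi_1+\frac12\operatorname{tr}(H_{\theta\theta}D_x^2\Psi)}{1+H},$$
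in which $H$ and its derivatives are evaluated at $(x,\nabla_x\Psi)$. By Taylor's formula, $u_s=\exp(\Psi/h+\Psi_1)$ satisfies $Tu_s=u_{s+h}(1+O(h^2))$.

Each step of the chain has length at most $2h$. Taking $4\tau$ less than the radius of $\mathcal B$, we ensure that $x_n\in\mathcal B$ for $nh\le2\tau$. Iteration gives, uniformly in $y\in Y$ and $nh\le2\tau$,
$$\mathbb E\,e^{\Phi_y(x_n)/h}=\exp\bigl(\Psi(nh,x_0,y)/h+\Psi_1(nh,x_0,y)+O(h)\bigr). \tag{17}$$
Now $g(x_0)=\mathbb E g(x_n)=e^{o(1)/h}\,\mathbb E G(x_n)$. Taking $n=\lfloor s/h\rfloor$ and using (17), we conclude that
$$\max_{y\in Y}\bigl[\Psi(s,x_0,y)-U^*(y)\bigr]=U(x_0)\qquad(0<s<2\tau). \tag{18}$$

*Step 3: the maximizers.* Put $S(y)=\Psi(\tau,x_0,y)-U^*(y)$, and let $Y_0$ be its compact set of maximizers. Fix $y\in Y_0$. By (18), $\Psi_s(\tau,x_0,y)=0$.

Solve $\dot x=\hat H_\theta(x,\theta)$ from $x_0$, with $\theta(t)=\nabla_x\Psi(\tau-t,x(t),y)$. This curve has speed at most 2, so it stays in the interior of $\mathcal B$ up to time $\tau$. The pair $(x,\theta)$ is a characteristic of $\hat H$ on which $\hat H=\Psi_s(\tau,x_0,y)=0$. It is therefore also a characteristic of $H$, and the derivative of $\Psi(\tau-t,x(t),y)$ is $\theta\cdot\dot x=L(x,\dot x)$. Consequently,
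$$U(x_0)=\Phi_y(x(\tau))-U^*(y)-\int_0^\tau L\ \le\ U(x(\tau))-\int_0^\tau L\ \le\ U(x_0),$$
where the last inequality is (B). Equality holds throughout. So $x(\tau)=\zeta(y)$ and the curve is calibrated. By (C) and Theorem IV, $\zeta(y)\in\Omega$.

It follows that $y=\nabla\tilde U(\zeta(y))$ is interior to $Y$. Near $Y_0$, the map $\zeta$ is the analytic inverse of $\nabla\tilde U$. Hence $U^*$ and $S$ are analytic there.

*Step 4: matching.* The set $Y_0$ does not depend on $\omega$. With $K(\cdot)$ as in (13), choose $\omega$ so that, near $Y_0$,
$$\omega(y)=(2\pi)^{-d/2}\,K(\zeta(y))\,\bigl(\det D^2\tilde U(\zeta(y))\bigr)^{-1/2}.$$
Let $\mathcal N$ be a sufficiently small open neighbourhood of $\zeta(Y_0)$. For $x\in\mathcal N$, the exponent defining $G(x)$ has the unique maximizer $y=\nabla\tilde U(x)$, with Hessian $-(D^2\tilde U(x))^{-1}$. The ordinary Laplace method and Theorem V give $G\sim Ke^{U/h}\sim g$ uniformly on $\mathcal N$.

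Let $n=\lfloor\tau/h\rfloor$. We show that the event $x_n\notin\mathcal N$ is negligible. Take $\bar x\in\mathcal B\setminus\mathcal N$ and a subgradient $y$ of $\tilde U$ at $\bar x$. Then $y\notin Y_0$, so $\delta=U(x_0)-S(y)>0$. In a neighbourhood of $\bar x$ we have $U\le\Phi_y-U^*(y)+\delta/2$. By (17), this neighbourhood contributes $O(e^{(U(x_0)-\delta/2)/h})$ to $\mathbb E e^{U(x_n)/h}$. A finite covering yields $c>0$ with
$$\mathbb E\bigl[g(x_n)+G(x_n);\ x_n\notin\mathcal N\bigr]=O(e^{(U(x_0)-c)/h}). \tag{19}$$
Therefore $g(x_0)\sim\mathbb E G(x_n)$, and (17) gives
$$g(x_0)\sim h^{-d/2}\int_Y\omega(y)\exp\Bigl(\frac{S(y)}h+\Psi_1(\tau,x_0,y)+\Bigl(n-\frac\tau h\Bigr)\Psi_s(\tau,x_0,y)\Bigr)dy .$$
The last term in the exponent is bounded, and it tends to zero as $y$ approaches $Y_0$, uniformly in $h$. Since the integral concentrates at $Y_0$, that term may be omitted. Now (E) gives (16), with $\nu=d/2-\lambda$.

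Finally, $g^*(x_0)=\mathbb E g^*(x_n)$. The bound on $g^*/g$ follows from Theorem V on $\mathcal N$, and from (19) and $g^*\le g$ outside $\mathcal N$. •••

In [4] the cost of stubbornness was measured by the one-step decrease of the mean penalty. We can now show that, at the same reward step, stubbornness also multiplies the error probability by an exponentially large factor.

**Corollary VI.1**

For every environment (1) and every $p\in\mathcal S^\circ$, the exponent $W(p)$ is strictly decreasing in $\sigma\in[0,1)$.

**Proof :**

Let $\sigma'<\sigma$, and mark the objects belonging to $\sigma'$ with a prime. Suppose that $H(x,\theta)=0$ and $\theta\ne0$. Strict convexity gives $0>\sum p_im_it_i=-(1-\sigma)\sum p_ic_it_i$. Hence
$$H'(x,\theta)=-\sum_i p_ic_i\bigl(e^{\sigma t_i}-e^{\sigma't_i}\bigr)\le-(\sigma-\sigma')\sum_i p_ic_it_i<0 .$$
For $R=2$ this says that the zero $w_0(x)$ is strictly larger for $\sigma'$, which proves the claim.

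For $R\ge3$ we have $\theta\ne0$ on $\mathcal G$, since $\{\theta=0\}$ is invariant under (10) and $\theta^*\ne0$. So $\theta\cdot v<L'(x,v)$ for all $(x,\theta)\in\mathcal G$ and all $v$. By semiconvexity, the directional derivative of $U$ at $x$ along $v$ is the maximum of these numbers $\theta\cdot v$. Integrating along a minimizing curve for $W'(p)$ gives $W(p)<W'(p)$. •••

### II.3 Remarks

(i) The comparison with exponential functions in Theorem II is Norman's idea [16]. What is added is a variable exponent, corrected to all orders uniformly in the parameters. The qualitative conclusion of Corollary II.1 is within reach of the classical bounds [10, 15, 16], and $b\asymp h^2$ is the familiar diffusion scale [17]. We claim no novelty for that corollary.

(ii) The coupling in Theorem I adapts the two-type couplings of [8] and [11, Proposition 3] to orders on the set of actions.

(iii) Exponential (WKB) expansions have been used to compute fixation probabilities of birth-and-death chains [2] and prefactors in other small-noise problems [9]. The passage to a viscosity solution follows Evans and Ishii [6]. Fleming and James [7] proved asymptotic series for exit probabilities of diffusions in regions where the action is smooth, and Theorems IV and V follow that pattern. In our problem the noise vanishes at the limiting vertex, which is reached only in infinite time. Theorem III and the factor $|x|$ in (14) deal with these difficulties.

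(iv) The superposition in Theorem VI is in the spirit of Maslov's canonical operator [13]. Splitting a path at an intermediate time to obtain a finite-dimensional Laplace integral goes back to Molchanov [14].

## III. NUMERICAL ILLUSTRATION

The hardest environment simulated in [4] has $c_1=0.6$ and $c_2=0.8$, with $a=0.9$ and $p_1=0.5$. Table I evaluates the leading term of (16) for this case by elementary quadrature. The entries are rounded values of an asymptotic formula, not rigorous bounds at $h=0.1$.

| $b$ | $w_0(0)$ | $w_0(0.25)$ | $w_0(0.5)$ | $W$ | $K$ | $Ke^{-W/h}$ |
|---|---|---|---|---|---|---|
| 0.09 | 1.301 | 1.257 | 1.217 | 0.629 | 1.06 | $2.0\times10^{-3}$ |
| 0.10 | 1.594 | 1.476 | 1.386 | 0.740 | 1.12 | $0.7\times10^{-3}$ |

Table I: The leading term of the error probability. The row $b=0.10$ is the $L_{RI}$ scheme.

At the error rate in the first row, 400 runs are all correct with probability a little below one half. This is consistent with the error-free runs reported in [4]. The variation of $w_0$ shows why comparison functions with a linear exponent cannot give matching bounds here.

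## IV. CONCLUSIONS

For a fixed environment satisfying (1) and a fixed ratio $b/(1-a)$, we have found the asymptotic form of the error probability of the stubborn mechanism, for any number of actions and every positive starting vector. Errors lead almost exclusively to the second best action, and the exponent falls strictly as the mechanism becomes more stubborn. For two actions the expansion is uniform over the whole range $0<b\le1-a$.

For $R\ge3$ we have not determined whether the null set $\mathcal S^\circ\setminus\Omega$ can be nonempty. On that set Theorem VI identifies $W$ and proves that $K$, $\nu$ and $k$ exist, but it does not compute them.

## REFERENCES

[1] Arnold, V.I., Gusein-Zade, S.M. and Varchenko, A.N., *Singularities of Differentiable Maps*, Vol. II, Birkhäuser, Boston, 1988.

[2] Assaf, M. and Mobilia, M., "Large fluctuations and fixation in evolutionary games", *J. Stat. Mech.*, 2010, P09009.

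[3] Cannarsa, P. and Sinestrari, C., *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[4] Christensen, J.P.R. and Oommen, B.J., "Epsilon-optimal stubborn learning mechanisms", Technical Report TR-159, School of Computer Science, Carleton University, 1989.

[5] Coddington, E.A. and Levinson, N., *Theory of Ordinary Differential Equations*, McGraw-Hill, New York, 1955.

[6] Evans, L.C. and Ishii, H., "A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities", *Ann. Inst. H. Poincaré, Analyse non linéaire*, Vol. 2, 1985, pp.1-20.

[7] Fleming, W.H. and James, M.R., "Asymptotic series and exit time probabilities", *Ann. Probab.*, Vol. 20, 1992, pp.1369-1384.

[8] González Casanova, A., Kurt, N. and Pérez, J.L., "The ancestral selection graph for a Λ-asymmetric Moran model", arXiv:2306.00130.

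[9] Grafke, T., Schäfer, T. and Vanden-Eijnden, E., "Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise", arXiv:2103.04837.

[10] Lakshmivarahan, S. and Thathachar, M.A.L., "Bounds on the convergence probabilities of learning automata", *IEEE Trans. on Syst. Man and Cybernetics*, Vol. SMC-6, 1976, pp.756-763.

[11] Lamberton, D., Pagès, G. and Tarrès, P., "When can the two-armed bandit algorithm be trusted?", *Ann. Appl. Probab.*, Vol. 14, 2004, pp.1424-1454.

[12] Lin, S., "Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals", *J. Algebraic Statistics*, Vol. 8, 2017; arXiv:1003.5338.

[13] Maslov, V.P. and Fedoriuk, M.V., *Semi-Classical Approximation in Quantum Mechanics*, Reidel, Dordrecht, 1981.

[14] Molchanov, S.A., "Diffusion processes and Riemannian geometry", *Russian Math. Surveys*, Vol. 30, 1975, pp.1-63.

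[15] Narendra, K.S. and Thathachar, M.A.L., *Learning Automata: An Introduction*, Prentice-Hall, 1989.

[16] Norman, M.F., "On the linear model with two absorbing barriers", *J. Mathematical Psychology*, Vol. 5, 1968, pp.225-241.

[17] Norman, M.F., *Markov Processes and Learning Models*, Academic Press, New York, 1972.

[18] Rifford, L., "On viscosity solutions of certain Hamilton-Jacobi equations: regularity results and generalized Sard's theorems", *Comm. Partial Differential Equations*, Vol. 33, 2008, pp.517-559.
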